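# How Many Trees Does AllReduce Need? Tight Throughput Thresholds under Weighted Packet Spraying

Claude

*Autonomous unpublished manuscript*

## Abstract

Throughput-optimal AllReduce schedules run many trees in parallel, and every tree costs connections and buffers. Packet spraying offers a second kind of parallelism, because it lets a single logical edge use many physical paths. We ask how far spraying can replace trees.

We consider bandwidth-bound AllReduce among $n$ ranks on networks with symmetric full-duplex links and forwarding-only switches, where the scheduler may choose the spraying weights. The worst-case fraction of the optimal throughput that $q$ trees can achieve turns out to be a staircase. As $n\to\infty$, it tends to $1$ for $q\gg n$, to $1/2$ for $\sqrt n\ll q\ll n$, and to $1/t$ for $n^{1/t}\ll q\ll n^{1/(t-1)}$, for every fixed integer $t\ge2$. For every fixed $\alpha>0$ and $(\log n)^\alpha\le q\le n$, the fraction is $\Theta(\log q/\log n)$.

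The schedules are computed in randomized polynomial time. Their trees have equal rates, so tree-coupled max-min fairness delivers the guarantee without tree duplication. With single-path routing, any constant fraction of the optimum can require $\Omega(n^2)$ trees.

## 1 Introduction

A bandwidth-bound AllReduce is usually scheduled as a packing of trees. Each tree reduces one shard of the data to a root and broadcasts the result. ForestColl [2] builds such schedules from ReduceScatter and AllGather. DualColl [1] optimizes AllReduce directly, and Yang [3] computes the optimum exactly.

These schedules can be large. On a network with $|E|$ links, DualColl uses up to $O(|E|\log|E|/\epsilon^2)$ trees, and $O(1/\epsilon)$ times as many copies when rates are left to max-min fairness. Yang's schedules use $|E|^{1+o(1)}$ trees. Under single-path routing, some such dependence is unavoidable, because a tree runs no faster than its thinnest link (Appendix A).

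DualColl also studies packet spraying, which removes this obstacle: a sprayed logical edge can be much faster than any one link. It treats spraying as a fixed property of the fabric, and treats the number of trees as a separate matter. We ask how the two interact.

> *If the spraying weights are chosen together with the trees, what fraction of the optimal throughput can $q$ trees guarantee on every network with $n$ ranks?*

Spraying is not free. A fast logical edge must spread over many paths, and these may be long. The answer measures this cost exactly. Below, $t$ is fixed, $n\to\infty$, and $a\ll b$ means $a/b\to0$.

| Number of trees | Worst-case fraction of the optimum |
|---|---|
| $q\gg n$ | $1-o(1)$ |
| $n^{1/2}\ll q\ll n$ | $1/2\pm o(1)$ |
| $n^{1/3}\ll q\ll n^{1/2}$ | $1/3\pm o(1)$ |
| $n^{1/t}\ll q\ll n^{1/(t-1)}$ | $1/t\pm o(1)$ |

For example, $n^{0.51}$ trees guarantee asymptotically as much as $n^{0.99}$ trees.

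Our contributions, all for symmetric full-duplex links and forwarding-only switches, are the following.

- We show that $O_{t,\epsilon}(n^{1/t})$ equal-rate trees achieve a $(1-\epsilon)/t$ fraction of the optimum. The bound does not depend on the capacities or on the number of switches and links.

- We show that $o(n^{1/t})$ trees cannot guarantee more than a fraction $1/(t+1)+o(1)$. This holds for arbitrary rates and routing, and with different reduce and broadcast trees.

- For all $q\le n$, we place the fraction between $\Omega(\log(2q)/\log n)$ and $O(\log(q\log n)/\log n)$.

- We realize the schedules with destination-based spraying weights and max-min fair sharing, and we extend the thresholds to a budget on connections.

Section 2 defines the model and states the results. Section 3 proves the limits of a tree budget, and Section 4 constructs the trees. Section 5 treats spraying and max-min fairness, and Section 6 gives extensions. Section 7 discusses related work, and Section 8 concludes.

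## 2 Model and DualColl Foundation

### 2.1 Physical Network Model

A network is a connected graph $G=(R\cup S,E)$ with $n=|R|\ge2$ ranks and any number of switches. Each link has the same positive capacity in both directions. Every node can forward, but only ranks can add or copy data. As in [1], we study steady-state throughput and ignore latency.

### 2.2 Schedules with a Tree Budget

A *$q$-schedule* consists of at most $q$ tree pairs. Pair $i$ has a rate $\lambda_i$, a reduce in-tree and a broadcast out-tree. Both trees span $R$, and they share a root. Each of their logical edges $(u,v)$ is carried by a flow of value $\lambda_i$ from $u$ to $v$ in $G$, which may be split over any paths. Together these flows must respect the capacities. The throughput is $\sum_i\lambda_i$.

Let $\mathrm{OPT}_q$ be the largest throughput of a $q$-schedule, and let $\mathrm{OPT}=\max_q\mathrm{OPT}_q$. This is the tree-packing optimum of [1]. Indeed, with no budget, split flows decompose into single paths, and the two trees of a pair may then be made equal by the averaging argument of [1]. We study

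$$
\varphi(n,q)=\inf_{G\text{ with }n\text{ ranks}}\ \frac{\mathrm{OPT}_q(G)}{\mathrm{OPT}(G)}.
$$

**Theorem 1 (Throughput thresholds).** *Let $t\ge1$ be an integer.*

*(a) There is an absolute constant $C$ such that, if $0<\epsilon<1$ and $q\ge Ct^7\epsilon^{-6}n^{1/t}$, then $\varphi(n,q)\ge(1-\epsilon)/t$.*

*(b) There is a constant $C_t$ such that, for all $n$ and $q$,*
$$
\varphi(n,q)\le\frac1{t+1}+C_t\,\frac{q}{n^{1/t}}.
$$

Applying (a) with $t$ and (b) with $t-1$ gives the table in Section 1. In particular, if $0<a<1$ and $1/a$ is not an integer, then

$$
\lim_{n\to\infty}\varphi\bigl(n,\lceil n^a\rceil\bigr)=\frac1{\lceil 1/a\rceil}.
$$

**Theorem 2 (Small budgets).** *There is an absolute constant $c>0$ such that, for $1\le q\le n$,*
$$
c\,\frac{\ln(2q)}{\ln n}\ \le\ \varphi(n,q)\ \le\ \frac{1+2\ln(4q\ln n)}{\ln n}.
$$

In both theorems, the schedules that we construct have equal rates, and each pair reduces and broadcasts along the same logical tree. The networks that limit throughput have no switches.

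### 2.3 The Logical Graph

The construction uses $G$ only through an optimal schedule. Fix one, and regard its in-trees and out-trees as undirected trees on $R$. Choose a pair with probability $\lambda_i/\mathrm{OPT}$, and then one of its two trees uniformly. Let $x_a$ be the probability that the chosen tree contains the edge $a$.

The vector $x$ lies in the spanning tree polytope, the convex hull of the spanning trees on $R$. Its support $F$, with capacities $x$, is the *logical graph*.

Since capacities are symmetric, reversing every flow of the schedule preserves feasibility. Averaging the schedule with its reversal shows:

$$
G\text{ can carry }\mathrm{OPT}\cdot x_{uv}\text{ in each direction between }u\text{ and }v\text{, for all }uv\in F\text{ at once.}\tag{1}
$$

A *route* for two ranks $u,v$ is a vector $f\in\mathbb R^F_{\ge0}$ that gives weight at least $1$ to every cut separating $u$ from $v$. By max-flow min-cut, one unit of flow can then be sent between $u$ and $v$ within the capacities $f$. We use three immediate facts.

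- The vector $x$ is a route for every pair.
- The routes for a pair form a convex set.
- If $f$ is a route for $u,v$ and $f'$ is a route for $v,w$, then the coordinatewise maximum $\max(f,f')$ is a route for $u,w$. Hence so is $f+f'$.

Consider $q$ spanning trees on $R$, whose edges need not lie in $F$, and let $H$ be the multiset of their edges. The trees have *congestion at most $\kappa$* if there are routes $f_e$ for the edges $e\in H$ with

$$
\frac1q\sum_{e\in H}f_e\le\kappa x.
$$

**Lemma 3 (From congestion to throughput).** *Trees with congestion at most $\kappa$ form a feasible $q$-schedule at the common rate $\mathrm{OPT}/(\kappa q)$.*

*Proof.* For each tree edge, send the reduce traffic along a flow within its route, and send the broadcast traffic along the reversed flow. Each $a\in F$ then carries at most $\mathrm{OPT}\cdot x_a$ in each direction. By (1), $G$ can carry this traffic. ∎

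We bound congestion using prices $y\in\mathbb R^F_{>0}$ and the following form of the minimax theorem.

**Pricing principle.** *Let $\mathcal L\subseteq\mathbb R^F$ be compact and convex. If for every $y>0$ some $\ell\in\mathcal L$ satisfies $y\cdot\ell\le\mu\,y\cdot x$, then some $\ell\in\mathcal L$ satisfies $\ell\le\mu x$.*

## 3 Limits of a Tree Budget

The hard networks are dense, but have few short paths between any two ranks. A few fast trees must then send almost all of their traffic along long paths.

The *density* of a graph with $j\ge2$ vertices and $m$ edges is $m/(j-1)$. A graph is *balanced* if no subgraph has larger density. Every graph with an edge has a balanced subgraph of at least its own density. A balanced graph of density $\rho$ has minimum degree at least $\rho$, as is seen by deleting one vertex.

**Lemma 4 (Few short paths).** *Let $\Gamma$ be a balanced simple graph of density $\rho$ on $n'\le n$ vertices. Suppose that any two vertices are joined by at most $L$ paths with at most $t$ edges. Then*
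$$
\varphi(n,q)\le\frac1{t+1}+\frac{qL}{\rho}.
$$

*Proof.* Make the vertices of $\Gamma$ ranks, and give its edges capacity $1$. Attach the other $n-n'$ ranks as leaves to one vertex, by links of capacity $\rho$. Since $\Gamma$ is balanced, the constant vector $1/\rho$ lies in its spanning tree polytope, by Edmonds' description of that polytope [19]. Hence $\mathrm{OPT}\ge\rho$.

Consider a $q$-schedule of throughput $\Lambda$, and identify each added leaf with its neighbor. Each in-tree and each out-tree has at least $n'-1$ logical edges whose ends remain distinct. Choose exactly $n'-1$ of them in each tree.

Take a chosen edge in pair $i$, and decompose its flow into paths and cycles. A path with at most $t$ edges in $\Gamma$ carries at most one unit, and there are at most $L$ such paths. The flow therefore consumes at least $(t+1)(\lambda_i-L)$ units of capacity in $\Gamma$.

The total directed capacity of $\Gamma$ is $2\rho(n'-1)$. Summing over the chosen edges,

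$$
2(n'-1)(t+1)(\Lambda-qL)\le2\rho(n'-1).
$$

Thus $\Lambda\le\rho/(t+1)+qL$. Dividing by $\mathrm{OPT}\ge\rho$ gives the claim. ∎

We take $\Gamma$ from the following theorem.

**Theorem A (Conlon [4]).** *For every $t\ge2$ there are constants $c_t>0$ and $L_t$ such that, for every $n\ge2$, some $n$-vertex graph has at least $c_tn^{1+1/t}$ edges and at most $L_t$ paths of length exactly $t$ between any two vertices.*

*Proof of Theorem 1(b).* For $t=1$, apply Lemma 4 to the complete graph, with $\rho=n/2$ and $L=1$.

For $t\ge2$, let $\Gamma$ be a balanced subgraph of Conlon's graph with density $\rho\ge c_tn^{1/t}$. We may assume $\rho\ge2t$, since otherwise $n$ is bounded in terms of $t$ and we can enlarge $C_t$.

It remains to bound the number of paths shorter than $t$. Suppose that $u$ and $v$ are joined by $P>0$ paths of length $j<t$. Each has at most $t$ vertices, so it contains a uniformly random neighbor of $v$ with probability at most $1/2$. Some neighbor $v'$ is therefore avoided by at least $P/2$ of the paths, and these extend to $u$–$v'$ paths of length $j+1$.

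Iterating gives $P\le2^{t-j}L_t$. Lemma 4 now applies with $L=2^tL_t$. ∎

*Proof of the upper bound in Theorem 2.* Let $\Delta=4q\ln n>2$ and $t=\lfloor\ln n/(2\ln\Delta)\rfloor$. If $t=0$, the claimed bound exceeds $1$. Otherwise $n\ge\Delta^{2t}>4$.

The random graph with edge probability $\Delta/n$ has $\Delta(n-1)/2$ edges in expectation. Its expected number of cycles of length at most $2t$ is at most $\sum_{j=3}^{2t}\Delta^j/(2j)\le n/3$. Deleting an edge from each such cycle shows that some graph of girth greater than $2t$ has density at least $\Delta/4=q\ln n$.

Apply Lemma 4 to a balanced subgraph, with $L=1$. This gives $\varphi(n,q)\le1/(t+1)+1/\ln n$, and $1/(t+1)\le2\ln\Delta/\ln n$. ∎

## 4 Constructing the Trees

Suppose we sample $q$ trees from $x$ and send each edge directly. An edge $a$ with $x_a\ll1/q$ is then heavily overloaded whenever it is sampled. We need routes that are spread out, in the sense that $f\le Dx$ for some $D\ll q$.

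Section 4.1 gives every edge of $F$ such a route, losing a constant factor in the average load. Sections 4.2 and 4.3 obtain the sharp factor $t$, by allowing tree edges between ranks that need not communicate in the optimal schedule. Sections 4.4 and 4.5 round the result to $q$ trees.

### 4.1 Narrow Detours

We use the light spanner theorem with accuracy parameter $1/2$.

**Theorem B (Chechik and Wulff-Nilsen [5]; see also [6]).** *There is an absolute constant $c_0$ such that the following holds for every integer $k\ge1$. Every connected $n$-vertex graph with positive weights has a subgraph that stretches all distances by a factor less than $3k$, and whose weight is at most $c_0n^{1/k}$ times that of a minimum spanning tree.*

The theorem also holds for multigraphs, by first keeping only a lightest edge from each parallel class.

**Lemma 5 (Narrow detours).** *Let $k\ge1$ be an integer, and let $W=\lceil c_0n^{1/k}\rceil+1$. Every $a\in F$ has a route $B_a$ for its ends such that*
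$$
B_a\le Wx\quad\text{for all }a\in F,\qquad\text{and}\qquad\sum_{a\in F}x_aB_a\le6k\,x.
$$

*Proof.* Fix prices $y>0$, and put $Y=y\cdot x$. By the pricing principle, it suffices to find routes $B_a\le Wx$ with $\sum_ax_a\,y\cdot B_a\le6kY$.

Let $T$ be a random spanning tree with edge marginals $x$. Put $J=(W-1)(n-1)+1$. Draw edges $e_1,\dots,e_J$ independently of $T$ and of each other, each equal to $a$ with probability $x_a/(n-1)$.

Let $B_a$ be the expected incidence vector of a $y$-shortest path between the ends of $a$ in $T+e_2+\dots+e_J$. An edge $b$ appears in this graph with probability at most $x_b+(W-1)x_b$. Hence $B_a\le Wx$.

Now regard $T+e_1+\dots+e_J$ as a multigraph. Let $L_i$ be the $y$-distance between the ends of $e_i$ after $e_i$ is removed. By symmetry,

$$
\sum_ax_a\,y\cdot B_a=(n-1)\,\mathbb EL_1=\frac{n-1}{J}\,\mathbb E\sum_{i=1}^JL_i.
$$

Give $e_i$ the weight $w_i=\max\{y_{e_i},L_i/(3k)\}$, and give the edges of $T$ their weights $y$. If $w_i=L_i/(3k)$, then every path that joins the ends of $e_i$ and avoids $e_i$ has weight at least $3kw_i$. Every such $e_i$ must therefore belong to the subgraph of Theorem B, whose weight is at most $c_0n^{1/k}y(T)$. Consequently,

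$$
\sum_iL_i\le3k\sum_iw_i\le3k\Bigl(\sum_iy_{e_i}+c_0n^{1/k}y(T)\Bigr).
$$

We have $\mathbb Ey_{e_i}=Y/(n-1)$, $\mathbb Ey(T)=Y$, and $(n-1)/J\le1/(c_0n^{1/k})$. Taking expectations gives the bound $6kY$. ∎

### 4.2 Pairs Joined by Many Short Walks

The next lemma is the source of the constant $t$. It finds two nodes joined by a well-spread distribution of $t$-step walks. We need the two nodes to lie in different parts of a given partition.

**Lemma 6 (Spread walks).** *Let $0<\delta\le1$. Let $A$ be a symmetric nonnegative weighting of the pairs of $N$ nodes, with total weight at least $\delta N$. Suppose that the nodes are partitioned, and call a part small if it has at most $1/\delta$ nodes. Assume that every pair of positive weight joins two different parts, at least one of which is small.*

*If $D\ge128t^2N^{1/t}/\delta^2$, then there are nodes $u,v$ in different parts and a random $u$–$v$ walk with at most $t$ steps that traverses each pair $ab$ at most $DA_{ab}$ times in expectation.*

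*Proof.* If some $A_{ab}\ge1/D$, use that single edge. Assume from now on that all weights are below $1/D$.

Repeatedly delete nodes of weighted degree less than $\delta$. This removes total weight less than $\delta N$, so a nonempty graph remains. Its weighted degrees satisfy $d_a\ge\delta$. On this graph, define

$$
M_{ab}=\frac{A_{ab}}{\sqrt{d_ad_b}},\qquad\tau_j=\operatorname{tr}M^{2j}.
$$

The symmetric matrix $M$ has eigenvalue $1$, so $\tau_t\ge1$. Hölder's inequality, applied to the eigenvalues, gives

$$
\tau_{t-1}\le N^{1/t}\tau_t^{1-1/t}\le N^{1/t}\tau_t.\tag{2}
$$

Choose a closed walk $v_0,v_1,\dots,v_{2t}=v_0$ with probability $\prod_jM_{v_jv_{j+1}}/\tau_t$. Then

$$
\Pr[v_0=u,\ v_t=v]=M^t(u,v)^2/\tau_t.
$$

We show that the first half of this walk often has the required properties.

*The ends lie in different parts.* At least one of $v_0,v_1$ lies in a small part, and they have the same distribution. So $v_0$ lies in a small part with probability at least $1/2$.

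By Cauchy–Schwarz, $M^t(u,v)^2\le M^2(u,u)\,M^{2t-2}(v,v)$. Moreover,

$$
M^2(u,u)=\sum_b\frac{A_{ub}^2}{d_ud_b}\le\frac1{D\delta}.
$$

Sum over all $u,v$ that share a small part, and use (2). The probability that $v_0$ and $v_t$ share a small part is at most

$$
\frac1\delta\cdot\frac1{D\delta}\cdot\frac{\tau_{t-1}}{\tau_t}\le\frac{N^{1/t}}{D\delta^2}\le\frac14.
$$

Hence $v_0$ and $v_t$ lie in different parts with probability at least $1/4$.

*The steps are spread out.* For $0\le j<t$, the conditional probability that $(v_j,v_{j+1})=(a,b)$, given $(v_0,v_t)=(u,v)$, is

$$
\pi_j(a,b\mid u,v)=\frac{M^j(u,a)\,M_{ab}\,M^{t-1-j}(b,v)}{M^t(u,v)}.
$$

Put $Z_j=\pi_j(v_j,v_{j+1}\mid v_0,v_t)/A_{v_jv_{j+1}}$. In the expectation of $Z_j$, the factors $M^t(u,v)^2$ cancel. Summing over $u$ and $v$ gives

$$
\mathbb EZ_j\le\frac1{\tau_t}\sum_{a,b}M^{2j}(a,a)\,\frac{A_{ab}}{d_ad_b}\,M^{2(t-1-j)}(b,b).
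$$

The symmetric matrix with entries $A_{ab}/(d_ad_b)$ has row sums at most $1/\delta$. For $t=1$, the sum is therefore at most $\tau_0/\delta$.

For $t\ge2$, put $h_a=M^{2t-2}(a,a)$ and $\theta=j/(t-1)$. Jensen's inequality for the spectral measures of $M$ at $a$ and at $b$ gives

$$
M^{2j}(a,a)\,M^{2(t-1-j)}(b,b)\le h_a^\theta h_b^{1-\theta}\le\theta h_a+(1-\theta)h_b.
$$

So the sum is at most $\tau_{t-1}/\delta$ in both cases. By (2), $\mathbb EZ_j\le N^{1/t}/\delta$.

*Conditioning.* Call the walk *good* if every $Z_j$ is at most $Z^*=8tN^{1/t}/\delta$. By Markov's inequality, it is good with probability at least $7/8$. With probability at least $1/8$, it is good and $v_0,v_t$ lie in different parts.

Hence there are $u,v$ in different parts such that, given $(v_0,v_t)=(u,v)$, the walk is good with probability at least $1/8$. Condition on these ends and on the walk being good.

Step $j$ now goes from $a$ to $b$ with probability at most $8\pi_j(a,b\mid u,v)$. It never does so if $\pi_j(a,b\mid u,v)>Z^*A_{ab}$. Summing over the $t$ steps and both directions, the expected number of traversals of $ab$ is at most $16tZ^*A_{ab}\le DA_{ab}$. ∎

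### 4.3 A Fractional Tree with Congestion $(1+\epsilon)t$

Fix $t$ and $0<\epsilon<1$. Take $W$ and the detours $B_a$ from Lemma 5 with $k=2t$. Set

$$
\eta=\frac\epsilon4,\qquad\beta=\frac{\eta^2}{288t^2},\qquad D=\left\lceil\frac{128t^2n^{1/t}}{\beta^2}\right\rceil=O\bigl(t^6\epsilon^{-4}n^{1/t}\bigr).
$$

A route is *admissible* if it can be written as $g+h$, where $g,h\ge0$ and

$$
g\le Dx,\qquad\sum_{a\in F}g(a)\le t,\qquad h\le(t+1)Wx.\tag{3}
$$

Thus the *wide* part $g$ has at most $t$ hops on average. The *narrow* part $h$ may be long, but $W$ is only $O(n^{1/(2t)})$.

**Lemma 7 (Fractional tree).** *There are a point $z$ in the spanning tree polytope on $R$ and admissible routes $g_e+h_e$, one for each pair $e$ of ranks, such that*
$$
\sum_ez_e(g_e+h_e)\le(1+\epsilon)t\,x.
$$

*Proof.* For each pair, the choices of $(g,h)$ form a nonempty polytope. The possible vectors $\sum_ez_e(g_e+h_e)$ therefore form a compact convex set.

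Fix prices $y>0$, and put $Y=y\cdot x$. Let $\operatorname{cost}(u,v)$ be the least price of an admissible route for $u,v$. By the pricing principle, it suffices to find a spanning tree of cost at most $(1+\epsilon)tY$.

Put $\sigma=t+(t+1)\eta\le(1+2\eta)t$. For $r>0$, let $\mathcal P_r$ be the partition of $R$ into the components of the graph $\{uv:\operatorname{cost}(u,v)\le\sigma r\}$, and let $p(r)=|\mathcal P_r|$. By Kruskal's algorithm, the minimum spanning tree has cost

$$
\sigma\int_0^\infty\bigl(p(r)-1\bigr)\,dr.\tag{4}
$$

*Clusters.* Let $d(u,v)$ be the least price of a route $f\le Wx$ for $u,v$. Such routes are admissible, so $\operatorname{cost}\le d$. Taking coordinatewise maxima of routes shows that $d$ satisfies the triangle inequality.

Lemma 5 gives $\sum_ax_ad(a)\le12tY$. So some spanning tree has $d$-length at most $12tY$, and its Euler tour has $d$-length at most $24tY$. Cut the tour into intervals of length $\eta r$, and assign each rank to the interval of its first visit. This partitions $R$ into

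$$
N\le1+\frac{24tY}{\eta r}
$$

nonempty *clusters*, each of $d$-diameter at most $\eta r$. Each cluster lies within one part of $\mathcal P_r$.

Put

$$
K=\frac{48tY}{\eta},\qquad N(r)=\min\{n,K/r\},\qquad\delta(r)=\beta\left(\frac{N(r)}n\right)^{1/(2t)}.
$$

If $p(r)\ge2$, then $N\ge2$, and hence $N\le N(r)$.

*One scale.* We claim that

$$
p(r)-1\le\sum_{a:\,y_a>r}x_a+2\delta(r)N(r).\tag{5}
$$

Suppose that (5) fails, so that $p(r)\ge2$. Write $\delta=\delta(r)$. Call a part of $\mathcal P_r$ large if it contains more than $1/\delta$ clusters. There are at most $\delta N$ large parts.

Merge all large parts into one. The resulting partition has at least $p(r)-\delta N$ parts. Since $x$ is an average of spanning trees, the edges crossing it have $x$-weight at least $p(r)-1-\delta N$.

Keep only the crossing edges with $y_a\le r$. Because (5) fails, they have weight at least $\delta N$. Each of them joins different parts of $\mathcal P_r$, and these parts are not both large.

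For two clusters $U,V$, let $A_{UV}$ be the $x$-weight of the kept edges between them. Since $N\le N(r)$,

$$
\frac{128t^2N^{1/t}}{\delta^2}\le\frac{128t^2n^{1/t}}{\beta^2}\le D.
$$

Lemma 6 therefore gives a random walk between two clusters in different parts. Fix ranks $u$ and $v$ in these two clusters.

Replace each step $UV$ of the walk by a kept edge $a$ between $U$ and $V$, chosen with probability $x_a/A_{UV}$. Let $g(a)$ be the expected number of times that $a$ is chosen. Then

$$
g\le Dx,\qquad\sum_ag(a)\le t,\qquad y\cdot g\le tr.
$$

The chosen edges leave at most $t+1$ gaps on the way from $u$ to $v$, each within one cluster. Fill each gap with a route bounded by $Wx$ whose price is at most $\eta r$. Let $h$ be the expected sum of these routes.

The vector $g+h$ is an admissible route for $u,v$, and its price is at most $\sigma r$. This is impossible, because $u$ and $v$ lie in different parts of $\mathcal P_r$. So (5) holds.

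*All scales.* The first term of (5) integrates to $Y$. The second integrates to

$$
2\beta\left(\int_0^{K/n}n\,dr+\int_{K/n}^\infty\Bigl(\frac Kr\Bigr)^{1+1/(2t)}n^{-1/(2t)}\,dr\right)=2\beta(1+2t)K\le\eta Y.
$$

Hence (4) is at most $(1+2\eta)(1+\eta)tY\le(1+\epsilon)tY$. ∎

### 4.4 Rounding to $q$ Trees

A set function is *supermodular* if the gain from adding an element never decreases as the set grows.

**Theorem C (Pipage rounding [7, 8]).** *Given a point in the base polytope of a matroid, a randomized polynomial-time algorithm returns a base $H$ such that $\mathbb E\Phi(H)\le\mathbb E\Phi(\hat H)$ for every supermodular function $\Phi$. Here $\hat H$ contains each element independently, with probability equal to its coordinate.*

This is usually stated for the submodular function $-\Phi$. We apply it to the direct sum of $q$ copies of the graphic matroid on $R$, with the same point $z$ in each copy. A base $H$ then consists of $q$ spanning trees.

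**Lemma 8 (Concentration).** *Let $\Psi$ be nondecreasing and supermodular. Suppose that adding a copy of the pair $e$ increases $\Psi$ by at most $s_e\le s$, and that $q\sum_ez_es_e\le m$. For $0<\gamma\le1$, with probability at least $1-n^{-3}$,*
$$
\Psi(H)\le\mathbb E\Psi(\hat H)+\gamma m+\frac{3s\ln n}{\gamma}.
$$

*Proof.* Put $\theta=\gamma/s$. Reveal the elements of $\hat H$ one at a time. At a copy of $e$, the conditional expectation of $\Psi(\hat H)$ changes by $(X-z_e)\Delta$. Here $X$ is the indicator of that copy, and $\Delta\in[0,s_e]$ depends only on the earlier elements.

Since $\theta\Delta\le1$, conditionally on the earlier elements we have

$$
\mathbb E\exp\bigl(\theta(X-z_e)\Delta\bigr)\le\exp\bigl(z_e(\exp(\theta\Delta)-1-\theta\Delta)\bigr)\le\exp(\theta^2s\,z_es_e).
$$

Multiplying over all elements gives

$$
\mathbb E\exp\bigl(\theta\Psi(\hat H)\bigr)\le\exp\bigl(\theta\,\mathbb E\Psi(\hat H)+\theta\gamma m\bigr).
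$$

An increasing convex function of a nondecreasing supermodular function is supermodular. So Theorem C gives the same bound for $\mathbb E\exp(\theta\Psi(H))$. Markov's inequality completes the proof. ∎

### 4.5 Approximation and Time Complexity

*Proof of the lower bound in Theorem 2.* Apply Lemma 5 with $k=\lceil2\ln n/\ln(2q)\rceil$, so that $W=O(\sqrt q)$. Round $z=x$ to $q$ trees, and give each tree edge $e$ the route $B_e$.

For $b\in F$, apply Lemma 8 to the linear function

$$
\Psi(H)=\frac1{qx_b}\sum_{e\in H}B_e(b),
$$

with $s=W/q$, $m=6k$ and $\gamma=1$. By a union bound over $b$, with probability at least $1-1/n$ the congestion is at most

$$
12k+\frac{3W\ln n}{q}=O\left(\frac{\ln n}{\ln(2q)}\right).
$$

Lemma 3 gives the claim. ∎

Applied to Lemma 7, the same argument would require a factor $\log n$ more trees than Theorem 1(a) allows. We avoid this factor by letting edges overflow and then diverting the overflow onto narrow detours.

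*Proof of Theorem 1(a).* Take $z,g_e,h_e$ from Lemma 7, and put $\mu=(1+\epsilon)t\le2t$. Round $z$ to $q$ trees. For $a\in F$, define the wide load, its mean, and its overflow:

$$
\ell_a=\frac1q\sum_{e\in H}g_e(a),\qquad\bar\ell_a=\sum_ez_eg_e(a)\le\mu x_a,\qquad\xi_a=\max\{\ell_a-\bar\ell_a,0\}.
$$

*Diverting the overflow.* Let $\omega_a=\xi_a/\ell_a$, with $\omega_a=0$ if $\ell_a=0$. Let $\mathbf 1_a$ be the unit vector of $a$. Give each tree edge $e$ the vector

$$
f_e=h_e+\sum_{a\in F}g_e(a)\bigl((1-\omega_a)\mathbf 1_a+\omega_aB_a\bigr).
$$

This is still a route, because $B_a$ gives weight at least $1$ to every cut that contains $a$. The congestion on $b\in F$ is at most $\bar\ell_b/x_b+\Psi_b(H)$, where

$$
\Psi_b(H)=\frac1{x_b}\Bigl(\frac1q\sum_{e\in H}h_e(b)+\sum_{a\in F}\xi_aB_a(b)\Bigr).
$$

*Checking the hypotheses of Lemma 8.* Each $\xi_a$ is a nondecreasing convex function of a nonnegative linear function of $H$. So $\Psi_b$ is nondecreasing and supermodular.

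By (3) and $B_a\le Wx$, adding a copy of $e$ increases $\Psi_b$ by at most

$$
s_e=\frac{h_e(b)+\sum_ag_e(a)B_a(b)}{qx_b}\le\frac{(t+1)W+tW}{q}\le\frac{3tW}q.
$$

This is where the bound on wide hops is used. Lemmas 5 and 7 also give

$$
q\sum_ez_es_e\le\mu+\frac1{x_b}\sum_a\bar\ell_aB_a(b)\le\mu+12t\mu\le26t^2.
$$

*The expected overflow.* Under independent sampling, $\ell_a$ has mean $\bar\ell_a$ and variance at most

$$
\frac1q\sum_ez_eg_e(a)^2\le\frac{D\mu x_a^2}{q}.
$$

Thus $\mathbb E\xi_a\le x_a\sqrt{D\mu/q}$. Using Lemmas 5 and 7 again,

$$
\frac{\bar\ell_b}{x_b}+\mathbb E\Psi_b(\hat H)\le\mu+12t\sqrt{D\mu/q}.
$$

*The final bound.* Apply Lemma 8 with $\gamma=\epsilon/(26t)$, and take a union bound over $b$. With probability at least $1-1/n$, the congestion is at most

$$
\mu+12t\sqrt{D\mu/q}+\epsilon t+\frac{234\,t^2W\ln n}{\epsilon q}.
$$

The second term is at most $\epsilon t$ when $q\ge288tD/\epsilon^2$. The fourth is at most $\epsilon t$ when $q\ge234\,tW\ln n/\epsilon^2$. Since $\ln n\le2tn^{1/(2t)}$, we have $W\ln n=O(tn^{1/t})$.

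Both conditions therefore hold for $q\ge Ct^7\epsilon^{-6}n^{1/t}$, and the congestion is then at most $(1+4\epsilon)t$. Replace $\epsilon$ by $\epsilon/4$ and apply Lemma 3. ∎

**Running time.** For rational capacities, $x$ and the routing in (1) can be computed in polynomial time from the tree-packing linear program, whose dual separation problem is a minimum spanning tree computation [1].

Lemmas 5 and 7 assert that certain linear programs are feasible. In Lemma 7, the variables are $z_e$, $z_eg_e$ and $z_eh_e$. The route constraints are separated by minimum cuts, and the spanning tree polytope also has polynomial-time separation. Together with Theorem C, this gives a randomized algorithm whose running time is polynomial in the input size and $q$.

## 5 Packet Spraying and Max-Min Fairness

Our routes were defined separately for each logical edge, but the fabric need not distinguish the edges. In *weighted next-hop spraying*, each node keeps one probability distribution over its outgoing links for each destination. The paths that result need not have the fewest hops. DualColl's rule is the special case that is uniform on shortest-path next hops.

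**Proposition 9 (Realization).** *The schedules constructed in Theorems 1 and 2 can be routed by weighted next-hop spraying. Under tree-coupled max-min fairness, every tree then receives at least its scheduled rate.*

*Proof.* For each destination $v$, add up the physical flows of all logical edges directed to $v$, and cancel cycles. The result is an acyclic flow $P_v$ with the same sources and no larger loads.

Let every node forward traffic for $v$ in proportion to $P_v$ on its outgoing links. Suppose that all trees run at their common scheduled rate. Induction along a topological order shows that the traffic for $v$ is exactly $P_v$. So the common rate is feasible under this spraying rule.

A max-min fair allocation maximizes the smallest rate. It therefore gives every tree at least the common rate; this is the max-min lower bound of [1]. ∎

Splitting the data equally among the trees thus achieves the guarantee without duplication or per-tree rate control.

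## 6 Extensions

### 6.1 A Budget on Connections

Different trees may share a connection, so one might instead count the pairs of ranks that communicate.

**Corollary 10.** *Theorem 1 remains true if a schedule may have any number of trees, provided that their logical edges use at most $qn$ distinct pairs of ranks.*

*Proof.* Part (a) is immediate, since $q$ trees have $q(n-1)$ edges.

For (b), use the same networks. In the proof of Lemma 4, each communicating pair sends at most $L$ units in each direction over short paths, however many trees contain it. Hence

$$
\Lambda\le\frac\rho{t+1}+\frac{qnL}{n'-1}.
$$

It suffices to show that $n'=\Omega_t(n)$. For $t=1$, we have $n'=n$. For $t\ge2$, each vertex of $\Gamma$ starts at least $(\rho-t)^t\ge(\rho/2)^t=\Omega_t(n)$ paths of length $t$. At most $L_t$ of them end at any one vertex, so $n'=\Omega_t(n)$. ∎

### 6.2 Multiple Concurrent AllReduce Groups

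**Corollary 11.** *Suppose that groups $R_1,R_2,\dots$ can simultaneously achieve throughputs $\Lambda_1,\Lambda_2,\dots$ using trees on their own ranks. With explicit rates, they can simultaneously achieve $(1-\epsilon)\Lambda_j/t$, where group $j$ uses $\lceil Ct^7\epsilon^{-6}|R_j|^{1/t}\rceil$ trees.*

*Proof.* The averaging argument for (1) applies to all groups together, with one logical graph per group. The construction of Section 4 keeps each group within its own logical capacities. ∎

## 7 Related Work

**Collective scheduling.** ForestColl [2] can optimize AllGather for a prescribed number of trees per rank. DualColl [1] introduces the pair formulation under spraying, tree-coupled max-min fairness, and tree duplication, and it is the starting point of this paper. Yang [3] gives a partition formula for $\mathrm{OPT}$ and, for polynomially bounded integer capacities, an optimal schedule with $|E|^{1+o(1)}$ trees.

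With freely split flows, Carathéodory's theorem applied to $x$ gives an optimal schedule with at most $\binom n2$ trees. We know of no earlier result that guarantees a constant fraction of $\mathrm{OPT}$ on every network with $o(n^2)$ trees.

**Thin trees and flow sparsifiers.** Sampling from the spanning tree polytope to control cuts goes back to Asadpour et al. [13]. A recent preprint of OpenAI [14] proves the strong thin tree conjecture. Applied to $x$ and combined with the logarithmic flow–cut gap [15], that result gives the case $q=1$ of our lower bound in Theorem 2, so we do not claim that case as new. Our proof does not use thin trees.

Cut conditions alone lose the flow–cut gap however many trees are used. Flow sparsifiers [16] embed a sparse graph with polylogarithmic congestion. Our results concern the improvement as $q$ grows, and the exact constants. Converting price bounds into congestion bounds is a standard technique, used for example by Räcke [17].

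**Extremal graphs and spanners.** Faudree and Simonovits [9] and Bukh and Tait [10] show that dense unweighted graphs contain two vertices joined by many disjoint paths of length $t$. Conlon's construction [4] matches their exponent, which is why Theorem 1 needs no girth conjecture. Lemma 6 is a capacitated analogue with a constraint on the endpoints. Its closed-walk method follows Janzer [11] and the degree-normalized counting of Kim, Lee, Liu and Tran [12].

Lemma 5 combines light spanners with a leave-one-out sampling argument. Tree packings and light spanners have also been combined to obtain fault-tolerant spanners [18].

## 8 Conclusion

On symmetric networks with forwarding-only switches, weighted spraying reduces the number of trees needed for near-optimal AllReduce from quadratic to linear in $n$. Below that point, the worst-case throughput falls through the levels $1/2,1/3,1/4,\dots$, with the drop from $1/t$ to $1/(t+1)$ occurring at $q=\Theta(n^{1/t})$.

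These results are asymptotic and worst-case, and our constants are far from practical. Two questions remain open. We do not determine the shape of the transition when $q$ is a constant multiple of $n^{1/t}$. For a single tree, our bounds $\Omega(1/\log n)$ and $O(\log\log n/\log n)$ differ by a factor $\log\log n$.

## Appendix A: Single-Path Routing Needs Quadratically Many Trees

Let $n$ be even, and take a complete graph on two groups of $n/2$ ranks. Give the links within each group capacity $n^2$, and the links between groups capacity $1$. Fix a spanning tree of each group. Joining these two trees by each cross link in turn gives $n^2/4$ trees of rate $1$. So $\mathrm{OPT}\ge n^2/4$.

Every spanning tree has a logical edge between the groups. Under single-path routing, this edge crosses a unit link, so the tree has rate at most $1$. The same holds under equal next-hop spraying on fewest-hop paths, because the direct link is the only such path. In either model, $q$ trees achieve at most a $4q/n^2$ fraction of $\mathrm{OPT}$.
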